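# Stability and Ensemble Size in Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of the base learner has been used to analyze boosting without capacity measures. Gao and Zhou showed that $L_1$ stability forces a binary-valued learner to be constant, and replaced it by a weaker condition. We ask whether a stable weak learner needs an ensemble at all. We prove that a learner with a fixed edge and uniform stability $o(n^{-1/2})$ becomes arbitrarily accurate when trained once on $n$ well-chosen examples, and that this rate is sharp. The same conclusion holds for classifiers of bounded VC dimension that have a fixed edge on every training set and satisfy the worst-case condition of Gao and Zhou at any vanishing rate. We then determine how much of this can be achieved efficiently. For every fixed edge and every fixed number $K$ of hypotheses, improving on the error of Freund's boost-by-majority by any constant is PPAD-hard. This holds for arbitrary rules of combining the $K$ outputs, and for learners with uniform stability $n^{-0.99}$. Conversely, if PPAD has randomized polynomial-time algorithms, then one hypothesis suffices in polynomial time. For black-box boosters the lower bound is unconditional.

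## 1 Introduction

Stability measures how far the output of a learning algorithm moves when one training example is changed. It entered learning theory through the analysis of leave-one-out estimates [7]. Bousquet and Elisseeff [4] derived an exponential generalization bound that is useful when the uniform stability on $n$ examples is $o(n^{-1/2})$, and Feldman and Vondrák [11] obtained such bounds for slower rates.

Boosting [13, 14] trains a learner with a small edge $\gamma$ several times and combines the results. With $K$ hypotheses, Freund's boost-by-majority [13] has the error $B_K(\gamma)$ of a majority of $K$ independent votes. No majority vote can guarantee less against an unrestricted weak learner. Smaller ensembles are possible under further assumptions, such as a base class of small VC dimension [1] or a closure property of the target class [23].

Kutin and Niyogi [19] joined the two subjects by proving that AdaBoost inherits stability from an $L_1$-stable base learner. Gao and Zhou [15] observed that such a learner is constant on large samples if its outputs are binary, and they proved generalization bounds under conditions meant for classifiers. Their observation raises a more basic question: how much can an ensemble add to a stable learner? Breiman [5] found little gain in experiments with linear discriminant analysis, and attributed this to its stability.

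In this paper we show that a stable learner needs an ensemble only for computational reasons, and we find the exact size of that ensemble.

- *One hypothesis suffices.* A learner with a fixed edge and uniform stability $o(n^{-1/2})$ has training sets on which its risk tends to zero. No capacity assumption is needed, and the rate cannot be relaxed to $O(n^{-1/2})$ (Theorem 2). For classifiers of bounded VC dimension with a fixed edge on every training set, the base-learner condition of [15, Theorem 6] has the same effect (Theorem 3).
- *In polynomial time, boost-by-majority is optimal.* For fixed $K$, $\gamma$ and $\delta>0$, it is PPAD-hard to find $K$ training sets whose hypotheses can be combined with risk $B_K(\gamma)-\delta$. For sufficiently stable learners, this small improvement is possible if and only if a single accurate hypothesis can be found, and if and only if PPAD is easy (Theorems 5 and 6).

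The case $K=1$ says that nearly perfect training sets exist, but that it is hard to find one that beats the risk $(1-\gamma)/2$ given by random examples and randomized prediction.

Hanneke et al. [16] studied the choice of training sets for empirical risk minimizers, whereas our learners need not optimize anything. Our existence proof takes a fixed point and then applies concentration, as Azrieli and Shmaya [2] did for Lipschitz games. Gaps between single solutions and mixtures also occur in performative prediction [9] and in the computation of sparse equilibria [12, 24]. From Foster et al. [12] we borrow the idea of repeating a hard problem over stages, so that the history tells the members of a mixture apart. To obtain the exact value $B_K(\gamma)$, we build a stable learner whose efficiently obtainable hypotheses behave like identical or independent coins.

Section 2 fixes notation and background. Sections 3 and 4 state the results, and Section 5 contains the longer proofs.

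## 2 Preliminaries

### 2.1 Notations

Let $\mathcal Z\subseteq\mathcal X\times\{\pm1\}$ be a set of examples and $\mathcal D$ a distribution on it. We make the usual measurability assumptions. For $S\in\mathcal Z^n$, the sample $S^{i,u}$ has $u$ in place of the $i$-th example. Training sets may contain repetitions. We write $\|p-q\|$ for the $L_1$ distance between distributions, and $\Delta_m$ for the set of distributions on $[m]=\{1,\dots,m\}$.

A learner $\mathbb A$ is a deterministic symmetric map from $S\in\mathcal Z^n$ to a hypothesis $\mathbb A_S:\mathcal X\to[-1,1]$. The *margin* of $h$ at $(x,y)$ is $yh(x)$, and its *risk* is $R(h)=\Pr_{\mathcal D}[yh(x)\le0]$.

**Definition 1.** A learner has *edge* $\gamma$ if, for every finitely supported distribution $p$ on $\mathcal Z$,
$$E_{S\sim p^n}E_{(x,y)\sim p}[y\mathbb A_S(x)]\ge\gamma .$$
It has *empirical edge* $\gamma$ if, for every $S$, the average margin of $\mathbb A_S$ on $S$ is at least $\gamma$.

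A *$K$-ensemble* consists of training sets $S_1,\dots,S_K$ and an arbitrary combiner $G:[-1,1]^K\to[-1,1]$. It predicts a random sign with mean $G(\mathbb A_{S_1}(x),\dots,\mathbb A_{S_K}(x))$, and its risk is the probability of a wrong prediction. This covers votes with arbitrary real weights, decision trees over the outputs, and every other rule that sees $x$ only through the $K$ outputs.

### 2.2 Stability

**Definition 2** ([4, 19]). A learner has *uniform stability* $\beta$ if $|\mathbb A_S(x)-\mathbb A_{S^{i,u}}(x)|\le\beta$ for all $S,i,u,x$. A learner that accepts finitely supported distributions has *$L_1$ stability* $\lambda$ if $|\mathbb A_p(x)-\mathbb A_q(x)|\le\lambda\|p-q\|$ for all $p,q,x$.

Identifying $S$ with its empirical distribution, $L_1$ stability $\lambda$ gives uniform stability $2\lambda/n$. A learner with uniform stability $\beta$ and empirical edge $\gamma+\beta$ has edge $\gamma$. Indeed, for $S\sim p^n$ and $u\sim p$, the expected margin of $\mathbb A_{S^{1,u}}$ at $u$ equals the expected average training margin.

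The next condition is imposed on the base learner in [15, Theorem 6].

**Definition 3.** A $\{\pm1\}$-valued learner has *worst-case CV stability* $\eta$ under $\mathcal D$ if, for all $S$ and $i$,
$$\Pr_{u=(x,y)\sim\mathcal D}[\mathbb A_S(x)\ne\mathbb A_{S^{i,u}}(x)]\le\eta .$$

### 2.3 Boost-by-Majority

For $a\in[-1,1]^K$, let $\mathrm{Maj}(a)=E[\mathrm{sgn}(b_1+\dots+b_K)]$, where the $b_k$ are independent signs with means $a_k$ and $\mathrm{sgn}(0)=0$. This function is odd, multilinear and nondecreasing in each coordinate. Put
$$B_K(\gamma)=\tfrac12\big(1-\mathrm{Maj}(\gamma,\dots,\gamma)\big).$$
This is the Bayes error for guessing a uniform sign from $K$ independent copies, each correct with probability $(1+\gamma)/2$. Hence it is nonincreasing in $K$. A coupling gives $|B_K(\gamma)-B_K(\gamma')|\le K|\gamma-\gamma'|/2$.

---
**Algorithm 1** Boost-by-majority

**Input:** a pool $(x_1,y_1),\dots,(x_m,y_m)$, a learner $\mathbb A$, and $\gamma$, $K$.

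**for** $k=1$ to $K$ **do**

1. Give example $j$ the weight $\partial_k\mathrm{Maj}\big(y_jh_1(x_j),\dots,y_jh_{k-1}(x_j),\gamma,\dots,\gamma\big)$.
2. Form $S_k$ from $n$ independent draws proportional to these weights, or arbitrarily if all are zero. Set $h_k=\mathbb A_{S_k}$.

**Output:** $S_1,\dots,S_K$ with the combiner $\mathrm{Maj}$.

---

The following is Freund's bound [13] in our notation. Section 5.1 recalls its proof.

**Theorem 1.** *Let $\mathbb A$ have edge $\gamma$. On an i.i.d. pool of size polynomial in $n$, $K$ and $1/\delta$, Algorithm 1 returns a $K$-ensemble with expected risk at most $B_K(\gamma)+\delta$.*

### 2.4 Fixed Points

A *Brouwer instance* is a map $F:[-1,1]^r\to[-1,1]^r$ that is $L$-Lipschitz in the maximum norm, together with a precision $\epsilon$. We assume $r\ge2$, $L\ge1$ and $0<\epsilon\le1$. An *$\epsilon$-fixed point* is a point $\xi$ with $\|F(\xi)-\xi\|_\infty\le\epsilon$. Finding one is a standard complete problem for the class PPAD [22], as is finding a Nash equilibrium [6].

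## 3 Stable Learners without Ensembles

We begin with real-valued learners.

**Theorem 2.** *(a) If $\mathbb A$ has edge $\gamma>0$ and uniform stability $\beta>0$, then for every $\mathcal D$,*
$$\inf_{S\in\mathcal Z^n}R(\mathbb A_S)\le\exp\Big(-\frac{2\gamma^2}{n\beta^2}\Big).$$

*(b) There is a distribution $\mathcal D$ such that, for all large $n$, some learner with edge $1/4$ and uniform stability $O(n^{-1/2})$ has $R(\mathbb A_S)=1/3$ for every $S$.*

Thus $L_1$ stability is restrictive for real-valued learners too. If such a learner has edge $\gamma$, then (a) bounds its best risk by $\exp(-\gamma^2n/(2\lambda^2))$. The accurate hypothesis is an actual output of $\mathbb A$, and no convexity of the hypothesis class is assumed.

A nonconstant classifier cannot have uniform stability below $2$, which is the content of [15, Lemma 2]. The weaker condition of Definition 3 still makes the ensemble unnecessary.

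**Theorem 3.** *Let $\mathbb A$ be a $\{\pm1\}$-valued learner whose outputs lie in a class of VC dimension $d\ge1$. Suppose that it has empirical edge $\gamma$ and worst-case CV stability $\eta$ under $\mathcal D$. Then, for an absolute constant $C$ and every integer $1\le m<\gamma n$,*
$$\inf_{S\in\mathcal Z^n}R(\mathbb A_S)\le2m\eta+C\sqrt{d/m}.$$
*In particular, the infimum tends to zero if $d$ and $\gamma>0$ are fixed and $\eta(n)\to0$.*

For example, suppose that every decision stump on a fixed set of features has risk at least $0.01$. Then no stump learner with a fixed positive empirical edge satisfies the condition of [15, Theorem 6] with $\eta(n)\to0$. This does not apply to the average-case condition of [15, Theorem 5].

Both theorems rest on a fixed point. For learners that maximize a regularized average margin, an exchange procedure of the kind used in optimal design [10] finds the training set directly.

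**Theorem 4.** *Suppose that $\mathbb A_S$ maximizes $\sum_{(x,y)\in S}yh(x)-\Omega(h)$ over a fixed class, for an arbitrary regularizer $\Omega$. If $\mathbb A$ has empirical edge $\gamma>0$ and uniform stability $\gamma/4$, then for any finite pool, at most $1+4n/\gamma$ calls find a training set from the pool whose hypothesis has positive margin on the whole pool.*

*Proof.* Let $\Phi(S)$ be the maximum value, and start with any $S$ from the pool. While some pool example $u$ has margin at most $0$, put it in place of a training example $z$ of margin at least $\gamma$. Under the new hypothesis, $u$ has margin at most $\gamma/4$ and $z$ has margin at least $3\gamma/4$. The old objective at the new hypothesis is at most the old maximum, so $\Phi$ falls by at least $\gamma/2$. Any two values of $\Phi$ differ by at most $2n$. □

## 4 Stable Learners in Polynomial Time

For general stable learners, any gain over boost-by-majority reveals a fixed point. In the next theorem, an ensemble may use arbitrary weighted samples.

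**Theorem 5.** *Fix $K\ge1$, a rational $\gamma\in(0,1)$ and $\delta>0$. From a Brouwer instance one can construct a finite set $\mathcal Z$, depending only on $r$, and a learner $\mathbb A$ with the following properties. Examples have $r^{O(1)}$ bits, and $\mathcal D$ is uniform on $\mathcal Z$.*

*(a) $\mathbb A$ has $L_1$ stability $\lambda=(rL/\epsilon)^{O(1)}$, and $E_{(x,y)\sim p}[y\mathbb A_p(x)]\ge\gamma$ for every distribution $p$ on $\mathcal Z$.*

*(b) Training on $p$ uses $O(1)$ evaluations of $F$, and prediction uses none. All other computation takes polynomial time.*

*(c) If some combiner of $\mathbb A_{p_1},\dots,\mathbb A_{p_K}$ has risk less than $B_K(\gamma)-\delta$, then training on one of the $p_k$ evaluates $F$ at an $\epsilon$-fixed point.*

*The implied constants depend on $K$, $\gamma$ and $\delta$.*

An *instance with parameters $(\gamma,\kappa)$* consists of a circuit that samples $\mathcal D$ and a circuit that computes $\mathbb A_S(x)$. Here $\mathcal Z$ is the support of $\mathcal D$, and $\mathbb A$ is promised to have edge $\gamma$ and uniform stability $\kappa/\sqrt n$. A *booster* is a randomized algorithm that maps an instance to an ensemble. Our main theorem is as follows.

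**Theorem 6.** *Fix $K\ge1$, a rational $\gamma\in(0,1)$, $0<\delta\le B_K(\gamma)/2$ and $0<\kappa\le\gamma/\sqrt{2\ln(4/\delta)}$. For instances with parameters $(\gamma,\kappa)$, the following are equivalent:*

*(i) Some polynomial-time booster finds, on every instance, a $K$-ensemble with expected risk at most $B_K(\gamma)-\delta$.*

*(ii) Some polynomial-time booster finds, on every instance, a single training set $S$ with $E[R(\mathbb A_S)]\le\delta$.*

*(iii) Every problem in PPAD can be solved in randomized polynomial time.*

*For every fixed $a>0$, (i) implies (iii) even when it is required only for learners with uniform stability $n^{-1+a}$.*

*Unconditionally, a booster that uses $\mathbb A$ as a black box and meets the risk bound in (i) makes $\exp(n^{\Omega(1)})$ calls in the worst case, for infinitely many $n$.*

Suppose that (iii) fails. By Theorems 1 and 6, the infimum of the risks that a polynomial-time booster can guarantee with $K$ stable hypotheses is exactly $B_K(\gamma)$. By the usual binomial estimates, a small fixed risk $\varepsilon$ at a fixed edge $\gamma\le1/2$ therefore takes $\Theta(\gamma^{-2}\log(1/\varepsilon))$ hypotheses. With unlimited time and sufficiently small $\kappa$, it takes one.

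The lower bound also holds for classifiers.

**Corollary 1.** *Fix $K,\gamma,\delta,a$ as above. The implication (i) $\Rightarrow$ (iii) and the black-box bound also hold for $\{\pm1\}$-valued learners that have edge $\gamma$, worst-case CV stability $n^{-1+a}$, and some training set with risk at most $\delta$.*

These are worst-case results. As in other lower bounds for boosting, the hard learner is built for the purpose and knows the target. The degree of our reduction grows with $K$ and $1/\delta$, and we make no claim when they grow with the input.

## 5 Proofs

We first collect three tools. The first is a form of the Knaster–Kuratowski–Mazurkiewicz lemma [18].

**Proposition 1.** *Let $\mu:\Delta_m\to\mathbb R^m$ be continuous, with $\sum_jp_j\mu_j(p)\ge\gamma$ for all $p$. Then some $p$ has $\mu_j(p)\ge\gamma$ for all $j$.*

Indeed, each $p$ lies in the closed set $\{\mu_j\ge\gamma\}$ for some $j$ with $p_j>0$, so these sets have a common point. The second tool is the usual compression bound [20].

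**Proposition 2.** *Fix $\ell:\mathcal Z^k\times\mathcal Z\to[0,1]$, and draw $z_1,\dots,z_m$ i.i.d. from $\mathcal D$. Then*
$$E\max_{S\in\{z_1,\dots,z_m\}^k}\Big(E_{z\sim\mathcal D}\,\ell(S,z)-\frac1m\sum_j\ell(S,z_j)\Big)\le\frac km+\sqrt{\frac{k\ln m}{2m}}.$$

To see this, fix one of the $m^k$ index tuples. The terms whose indices occur in it contribute at most $k/m$. Given $S$, the remaining terms are independent and centered. Hoeffding's lemma and the maximal inequality give the bound.

**Proposition 3.**

*(a) [6] Finding an $\epsilon$-fixed point is PPAD-hard for a family of polynomial-time computable maps with $L$ and $1/\epsilon$ polynomial in $r$.*

*(b) [3], extending [17]. For suitable constants $L$ and $\epsilon$, a randomized algorithm that finds an $\epsilon$-fixed point of every $F$ with probability at least $2/3$ needs $2^{\Omega(r)}$ evaluations of $F$.*

*(c) [8, 22] Finding a fully labeled cell in a Sperner labeling of Kuhn's triangulation of $\Delta_m$ is in PPAD. Here the labeling is given by a circuit and $m$ is part of the input.*

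For the form of (a) used here, take a $k\times k$ game $(A,A')$ with payoffs in $[0,1]$, and let $\Pi$ be the Euclidean projection onto $\Delta_k$. Put
$$F(p,q)=\big(\Pi(\Pi p+A\Pi q),\ \Pi(\Pi q+A'^{\top}\Pi p)\big).$$
By the projection inequality, an $\epsilon$-fixed point projects to a $3k\epsilon$-Nash equilibrium. Finding a $1/k$-Nash equilibrium is PPAD-hard [6].

### 5.1 Proof of Theorem 1

Let $\Psi_k$ be the pool average of $\mathrm{Maj}(yh_1(x),\dots,yh_k(x),\gamma,\dots,\gamma)$. By multilinearity,
$$\Psi_k-\Psi_{k-1}=\frac1m\sum_jw_j\big(y_jh_k(x_j)-\gamma\big),$$
where $w_j\ge0$ are the weights of round $k$. By Definition 1, this has nonnegative conditional expectation. Since $\mathrm{Maj}$ is odd, the error of the ensemble on the pool is $(1-\Psi_K)/2$, whose expectation is at most $B_K(\gamma)$. Proposition 2, applied to tuples of length $Kn$, completes the proof. □

### 5.2 Proofs of Theorems 2 and 3

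*Proof of Theorem 2(a).* Draw a pool of $m$ examples $(x_j,y_j)$ from $\mathcal D$. For $p\in\Delta_m$, viewed as a distribution on the pool, put
$$\mu_j(p)=E_{S\sim p^n}[y_j\mathbb A_S(x_j)].\tag{1}$$
These are polynomials in $p$, and $\sum_jp_j\mu_j(p)\ge\gamma$. Proposition 1 gives a $p$ with $\mu_j(p)\ge\gamma$ for all $j$. By McDiarmid's inequality [21],
$$\Pr_{S\sim p^n}[y_j\mathbb A_S(x_j)\le0]\le\exp\big(-2\gamma^2/(n\beta^2)\big)\quad\text{for every }j.$$
Hence some $S$ from the pool errs on at most this fraction of the pool. Apply Proposition 2 and let $m\to\infty$. □

*Proof of Theorem 2(b).* Order $\mathcal X=[0,1]\times[0,2\pi)$ lexicographically, give it the uniform distribution, and label it by any function $f$. Let $\rho_S(x)$ be the number of training points below $x$, and $\nu_S(x)$ the number equal to $x$. Let $\theta(x)$ be the second coordinate of $x$, and let $\omega=C/\sqrt n$ for a large constant $C$. Define
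$$f(x)\mathbb A_S(x)=\min\Big\{1,\ \frac{1+2\cos(\theta(x)+\omega\rho_S(x))}{3}+\omega\nu_S(x)\Big\}.$$
The uniform stability is at most $2\omega$. For fixed $S$ and almost every $x$, we have $\nu_S(x)=0$, and $\rho_S(x)$ depends only on the first coordinate. The angle is therefore uniform, and the risk is $\Pr[\cos\theta\le-1/2]=1/3$.

To bound the edge, fix $p$, let $a=1/100$, and write $q=p\{x':x'<x\}$. There are three kinds of points $x$.

- If $a\le q\le1-a$, then $\rho_S(x)$ is binomial with parameters $n$ and $q$, and
$$|Ee^{\mathrm i\omega\rho_S(x)}|\le\exp\big(-nq(1-q)(1-\cos\omega)\big)\le a$$
for large $C$ and $n\ge C^2$. The expected margin at $x$ is at least $1/3-a$.
- If $p(x)\ge a$, then for large $n$ we have $\omega\nu_S(x)\ge2$ with probability at least $1/2$. Margins are never below $-1/3$, so the expected margin is at least $1/3$.
- The other points have total mass at most $3a$.

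The edge is thus at least $(1-3a)(1/3-a)-a>1/4$. □

*Proof of Theorem 3.* Two samples that differ only at position $i$ become equal when that position is replaced by $u$. By Definition 3, their hypotheses disagree with probability at most $2\eta$ under $\mathcal D$.

By the VC theorem, there is a pool of $m$ examples on which all risks and all pairwise disagreement probabilities in the class are accurate to within $\alpha=O(\sqrt{d/m})$. For $p\in\Delta_m$, write $P_j=p_1+\dots+p_j$. For $t\in[0,1)$, let $S(p,t)$ contain
$$\lfloor nP_j+t\rfloor-\lfloor nP_{j-1}+t\rfloor\in\{\lfloor np_j\rfloor,\lceil np_j\rceil\}$$
copies of the $j$-th pool example. These counts sum to $n$.

Put $\mu_j(p)=\int_0^1y_j\mathbb A_{S(p,t)}(x_j)\,dt$. A small change of $p$ changes $S(p,t)$ only for a set of $t$ of small measure, so $\mu$ is continuous. Also $\sum_jp_j\mu_j(p)\ge\gamma-m/n>0$. By Proposition 1, there is a $p$ for which each pool example is classified correctly for more than half of all $t$.

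Let $h=\mathbb A_{S(p,0)}$. Each $S(p,t)$ is obtained from $S(p,0)$ by at most $m/2$ replacements. Its hypothesis therefore disagrees with $h$ on at most a fraction $m\eta+\alpha$ of the pool. At a pool example where $h$ errs, this disagreement occurs for more than half of all $t$. So $h$ errs on at most a fraction $2(m\eta+\alpha)$ of the pool, and $R(h)\le2m\eta+3\alpha$. □

### 5.3 Proof of Theorem 5

The margin at each example will be a martingale in $[-1,1]$. Its steps are chosen so that the average margin under $p$ hardly decreases. Lemma 1 keeps the martingale moving, and hence drives it to $\pm1$, unless a fixed point has been found.

We write $[w]_b$ for the coordinatewise truncation of $w$ to $[-b,b]$, and $|w|$ for the Euclidean norm.

**Lemma 1.** *Let $\theta\in(0,1)$. There are a power of two $N\le16r^4$, depending only on $r$, and a map $V:\mathbb R^N\to[-1,1]^N$, computed with one evaluation of $F$, such that:*

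*(a) $V$ is $L_V$-Lipschitz in the maximum norm, with $L_V$ polynomial in $r,L,1/\epsilon,1/\theta$.*

*(b) $\langle a,V(a)\rangle\ge-\theta$ for all $a$.*

*(c) Unless $F$ is evaluated at an $\epsilon$-fixed point, at least $2^{-13}N$ coordinates of $V(a)$ equal $\pm1$.*

*Proof.* Let $U$ be an $N\times r$ sign matrix such that the entries of a random row are unbiased and four-wise independent. Cubic polynomials over the field with $2^{\lceil\log_2r\rceil}$ elements provide one. A random entry of $Uw$ has second moment $|w|^2$ and fourth moment at most $3|w|^4$. By Hölder's inequality, the norm $\nu(w)=\frac1N\sum_i|(Uw)_i|$ satisfies $|w|/\sqrt3\le\nu(w)\le|w|$.

Given $a$, define
$$\bar a=[4Na/\theta]_4,\qquad\zeta=U^\top\bar a/N,\qquad\xi=[16r\zeta]_1,\qquad w=16r\zeta-F(\xi),$$
$$g=\frac{w}{\max\{2\nu(w),\epsilon\}},\qquad\omega=\bar a+[Ug]_4,\qquad V(a)=[16\omega]_1.$$
We always have $|g|\le1$, and $w\mapsto g$ is $(3/\epsilon)$-Lipschitz in the Euclidean norm. The other maps also have polynomial Lipschitz constants, which proves (a).

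If $|a_i|\ge\theta/N$, then $\bar a_i=4\,\mathrm{sgn}(a_i)$, so $a_iV(a)_i\ge0$. Every other coordinate contributes at least $-\theta/N$. This proves (b).

Suppose that $\xi$ is not an $\epsilon$-fixed point. Truncation is nonexpansive and fixes $F(\xi)$, so $|w|\ge\|\xi-F(\xi)\|_\infty>\epsilon$. Hence $g=w/(2\nu(w))$ and $|g|\ge1/2$.

Moreover $\langle\zeta,g\rangle\ge-1/16$. This is immediate if $|\zeta|<1/16$. Otherwise $\langle\zeta,w\rangle\ge|\zeta|(16r|\zeta|-\sqrt r)\ge0$. Since $t[t]_4\ge t^2-t^4/16$ for all real $t$,
$$\frac1N\langle\omega,Ug\rangle\ge\langle\zeta,g\rangle+|g|^2-\frac3{16}|g|^4\ge-\frac1{16}+\frac{13}{64}>\frac18 .$$
By Cauchy–Schwarz, the average of $\omega_i^2$ is at least $1/64$. Since $|\omega_i|\le8$, the fraction of coordinates with $|\omega_i|\ge1/16$ is at least $(1/64-1/256)/64>2^{-13}$. This proves (c). □

**Parameters.** Choose a rational $\alpha>0$ with $\gamma_0:=\gamma+2\alpha<1$ and $(K+3)\alpha\le\delta$. The learner runs $Q$ stages of $J$ steps each, where $Q\ge K/\alpha$ is a power of two and $K(1-2^{-14})^J\le\alpha$. Put
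$$T=QJ,\qquad\theta=\alpha/T,\qquad\rho=\alpha/2^{J+1}.$$
All of these are constants. Take $N$ and $V$ from Lemma 1, and let $M$ be the least power of two that is at least $KTN/\alpha$.

**Shifted grids.** For $\sigma\in\{0,\dots,M-1\}$ and a vector $w$, put $q_l=w_l/\rho+\sigma/M$, and define
$$\mathrm{cell}_\sigma(w)=(\lfloor q_l\rfloor)_l,\qquad\chi_\sigma(w)=\min\Big\{1,\ 2M\min_l\mathrm{dist}(q_l,\mathbb Z)\Big\}.$$
The empty vector has an empty cell and $\chi_\sigma=1$. For each coordinate $l$, at most one $\sigma$ gives $\mathrm{dist}(q_l,\mathbb Z)<1/(2M)$.

**Examples.** Encode the cells of vectors with at most $TN$ entries in $[-1,1]$ as distinct bit strings of a common length $O(N)$. Take a $K$-wise independent family of maps $\pi$ from these strings to $([N]\times\{\pm1\})^J$, with uniform values. Truncated polynomials of degree less than $K$ over a binary field form such a family.

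An instance is a tuple $x=(y,t,\sigma,\pi)$, where $y\in\{\pm1\}$, $t\in[Q]$, $\sigma$ is a shift and $\pi$ is a member of the family. Its label is $y$, and we call $t$ its *stage*. Under $\mathcal D$ the four components are independent and uniform.

---
**Algorithm 2** The learner $\mathbb A$

**Input:** a distribution $p$ on $\mathcal Z$.

**Initialization:** $u_0(x)=\gamma_0$ for all $x$.

**for** $t=1$ to $Q$, and within it $j=1$ to $J$, with $\tau=(t-1)J+j$, **do**

1. Let $w_t=(v_1,\dots,v_{(t-1)J})$ concatenate the vectors of all earlier stages.
2. For $x=(y,t,\sigma,\pi)$ of stage $t$, let $(i,s)$ be the $j$-th pair of $\pi(\mathrm{cell}_\sigma(w_t))$. Put $\phi_\tau(x)=\chi_\sigma(w_t)\,s\,e_i$, where $e_i$ is the $i$-th unit vector of $\mathbb R^N$. For $x$ of any other stage, put $\phi_\tau(x)=0$.
3. Set $a_\tau=E_{x\sim p}[(1-|u_{\tau-1}(x)|)\,\phi_\tau(x)]$ and $v_\tau=V(a_\tau)$.
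4. Set $u_\tau(x)=u_{\tau-1}(x)+(1-|u_{\tau-1}(x)|)\,\langle\phi_\tau(x),v_\tau\rangle$.

**Output:** $\mathbb A_p(x)=y\,[(1+\alpha)u_T(x)]_1$.

---

Since $|\langle\phi_\tau(x),v_\tau\rangle|\le1$, every $u_\tau(x)$ lies in $[-1,1]$, and the values $\pm1$ are absorbing. Training only needs $u_\tau$ on the support of $p$. The vectors $v_1,\dots,v_T$ then determine the prediction at any $x$. There are $T=O(1)$ steps, and all operations other than evaluating $F$ are rational. This proves part (b) of the theorem. The next two lemmas prove (a) and (c).

**Lemma 2.** *For every $p$, $E_p[y\mathbb A_p(x)]\ge\gamma$. Moreover, $\mathbb A$ has $L_1$ stability $(rL/\epsilon)^{O(1)}$.*

*Proof.* By Lemma 1(b), $E_p[u_\tau-u_{\tau-1}]=\langle a_\tau,v_\tau\rangle\ge-\theta$. The final scaling and truncation move $u_T$ by at most $\alpha$. Hence the average margin is at least $\gamma_0-T\theta-\alpha=\gamma$.

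Let $\Lambda=2M/\rho$. For fixed $x$, we claim that $w_t\mapsto\phi_\tau(x)$ is $\Lambda$-Lipschitz from the maximum norm to the $L_1$ norm. If $w$ and $w'$ have the same cell, they use the same pair $(i,s)$, and $\chi_\sigma$ is $\Lambda$-Lipschitz. If their cells differ, an integer lies between $q_l$ and $q'_l$ for some $l$, so $\chi_\sigma(w)+\chi_\sigma(w')\le\Lambda\|w-w'\|_\infty$. This proves the claim.

Compare the runs on $p$ and $p'$. Let $D_\tau$ be the maximum of $\|p-p'\|$ and of $\|u_l-u'_l\|_\infty$ and $\|v_l-v'_l\|_\infty$ over $l\le\tau$. Then
$$\|a_\tau-a'_\tau\|_\infty\le(2+\Lambda)D_{\tau-1},\qquad\|v_\tau-v'_\tau\|_\infty\le L_V(2+\Lambda)D_{\tau-1},$$
$$\|u_\tau-u'_\tau\|_\infty\le(2+\Lambda)D_{\tau-1}+\|v_\tau-v'_\tau\|_\infty .$$
We may therefore take $\lambda=2\big((2+\Lambda)(1+L_V)\big)^T$. □

**Lemma 3.** *Suppose that training on $p_1,\dots,p_K$ never evaluates $F$ at an $\epsilon$-fixed point. Then every combiner of $\mathbb A_{p_1},\dots,\mathbb A_{p_K}$ has risk at least $B_K(\gamma)-\delta$.*

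*Proof.* A superscript $k$ denotes the run on $p_k$, and $w^k_{Q+1}=(v^k_1,\dots,v^k_T)$. All the vectors $v^k_\tau$ are fixed. The randomness is in the test example $x=(y,t,\sigma,\pi)$.

*Step 1: most pairs $(t,\sigma)$ are good.* For a given $\sigma$, partition $[K]$ according to the value of $\mathrm{cell}_\sigma(w^k_t)$, and call this partition $\mathcal P_t$. Since $w_t^k$ is a prefix of $w_{t+1}^k$, the partition $\mathcal P_{t+1}$ refines $\mathcal P_t$. The two therefore differ for at most $K-1$ values of $t$.

Call $(t,\sigma)$ *good* if $\mathcal P_{t+1}=\mathcal P_t$ and $\chi_\sigma(w^k_t)=1$ for all $k$. A random pair fails to be good with probability at most $K/Q+KTN/M\le2\alpha$. Fix a good pair, and choose a representative in each class of $\mathcal P_t$.

*Step 2: the representatives are independent and usually end at $\pm1$.* Distinct classes have distinct cells, and there are at most $K$ classes. So their strings of pairs $(i,s)$ are independent and uniform, and they are independent of $y$.

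The walk $u^k_\tau(x)$ starts at $\gamma_0$ and moves only during stage $t$. Each step has a fresh uniform sign $s$, so $E[u^k_T(x)]=\gamma_0$. By Lemma 1(c), each step has $|v^k_\tau(i)|=1$ with conditional probability at least $2^{-13}$. In that case at least one of the two values of $s$ takes the walk to $\pm1$. Hence all representatives end at $\pm1$, except with probability at most $K(1-2^{-14})^J\le\alpha$.

*Step 3: every run follows its representative.* Let $k$ and $k'$ be in one class. They have the same $\phi_\tau(x)$ throughout stage $t$. They are also in one class of $\mathcal P_{t+1}$, so $\|v^k_\tau-v^{k'}_\tau\|_\infty<\rho$ throughout that stage. Consequently
$$|u^k_\tau(x)-u^{k'}_\tau(x)|\le2|u^k_{\tau-1}(x)-u^{k'}_{\tau-1}(x)|+\rho,$$
and the final values differ by at most $2^J\rho=\alpha/2$. Since $(1+\alpha)(1-\alpha/2)\ge1$, whenever the representative ends at $b\in\{\pm1\}$, every run in its class outputs exactly $yb$.

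*Step 4: the Bayes bound.* For each class $C$, use fresh randomness to round the final value of its representative to a sign $b_C$ with the same conditional mean. The $b_C$ are independent, have mean $\gamma_0$, and are independent of $y$. If every run in $C$ output $yb_C$, the combiner would see at most $K$ independent noisy copies of $y$. It would then err with probability at least $B_K(\gamma_0)$.

By Steps 2 and 3, the true outputs equal these values except with probability at most $\alpha$. Averaging over $(t,\sigma)$, the risk is at least
$$(1-2\alpha)B_K(\gamma_0)-\alpha\ge B_K(\gamma)-(K+3)\alpha\ge B_K(\gamma)-\delta.\qquad\square$$

### 5.4 Proofs of Theorem 6 and Corollary 1

*(ii) implies (i).* Use the sign of the single hypothesis, and note that $\delta\le B_K(\gamma)-\delta$.

*(i) implies (iii).* Choose a rational $\gamma'\in(\gamma,1)$ with $B_K(\gamma')\ge B_K(\gamma)-\delta/4$. Apply Theorem 5 with parameters $(K,\gamma',\delta/4)$ to an instance from Proposition 3(a). Choose $n$ polynomial in $\lambda$ such that
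$$2\lambda/n\le\min\{(\gamma'-\gamma)/2,\ \kappa/\sqrt n,\ n^{-1+a}\}.$$
On $n$ examples, the learner has the required stability and has edge $(\gamma+\gamma')/2\ge\gamma$. Both circuits can be built in polynomial time.

Run the booster. By Markov's inequality, its ensemble has risk less than $B_K(\gamma)-\delta/2\le B_K(\gamma')-\delta/4$ with probability at least $\delta/2$. Train on its $K$ samples and test every point at which $F$ is evaluated. By Theorem 5(c), this finds an $\epsilon$-fixed point with probability at least $\delta/2$. Repeating $O(1/\delta)$ times raises the probability to $2/3$.

*The black-box bound.* Use the same reduction with the constants $L$ and $\epsilon$ of Proposition 3(b), so that $n=r^{O(1)}$. The distribution $\mathcal D$ does not depend on $F$. A call to the learner, together with all later predictions of the resulting hypothesis, is simulated by $O(1)$ evaluations of $F$. The booster must therefore make $2^{\Omega(r)}=\exp(n^{\Omega(1)})$ calls.

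*(iii) implies (ii).* Draw a pool of polynomial size $m$ for which the bound of Proposition 2, with $k=n$, is at most $\delta/4$. Define $\mu_j$ by (1). Then $|\mu_j(p)-\mu_j(q)|\le n\|p-q\|$.

Take Kuhn's triangulation of $\Delta_m$ with vertices in $\Gamma^{-1}\mathbb Z^m$, where $\Gamma$ is the least power of two that is at least $8mn/\gamma$. Each cell has $L_1$ diameter at most $2m/\Gamma$. Hence each $\mu_j$ varies by at most $\gamma/4$ on a cell.

A uniform seed in $[\Gamma]^n$ generates a sample from $p^n$ at any vertex $p$. Fix $O(\gamma^{-2}(m\log\Gamma+\log(1/\delta)))$ independent seeds, and let $\hat\mu_j(p)$ be the resulting estimate of $\mu_j(p)$. There are at most $(\Gamma+1)^m$ vertices. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ all estimates at all vertices are accurate to within $\gamma/8$.

Label each vertex $p$ by the least index maximizing $\hat\mu_j(p)$ among those $j$ with $p_j>0$. This is a Sperner labeling computed by a polynomial-size circuit. If the estimates are accurate, a vertex with label $j$ has $\mu_j\ge3\gamma/4$. By (iii) and Proposition 3(c), we find a fully labeled cell with probability at least $1-\delta/4$. Any vertex $p$ of that cell then has $\mu_j(p)\ge\gamma/2$ for all $j$.

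Return $S\sim p^n$, or any sample from the pool if the search fails. When both preceding steps succeed, McDiarmid's inequality bounds the expected error on the pool by $\exp(-\gamma^2/(2\kappa^2))\le\delta/4$. Adding the two failure probabilities and the term from Proposition 2 gives $E[R(\mathbb A_S)]\le\delta$. □

*Proof of Corollary 1.* Take the learner $\mathbb A$ from the proof that (i) implies (iii), with $n$ a power of two, and let $\alpha'=(\gamma'-\gamma)/2$. Add to each instance an independent uniform coordinate $\vartheta\in\{1/n,\dots,1\}$, which $\mathbb A$ ignores. Recalling that $y$ is a component of $x$, define
$$\mathbb A'_S(x,\vartheta)=\begin{cases}-y&\text{if }y\mathbb A_S(x)<-1+\alpha'\vartheta,\\ y&\text{otherwise.}\end{cases}$$
The margin of $\mathbb A'$ is at least that of $\mathbb A$ minus $\alpha'$, so $\mathbb A'$ has edge $\gamma$.

Replacing one training example can change the prediction only if $|y\mathbb A_S(x)+1-\alpha'\vartheta|\le2\lambda/n$. For every $S$, this has probability at most $(1+4\lambda/\alpha')/n$. Also $R(\mathbb A'_S)\le R(\mathbb A_S)$. Take $n$ to be a sufficiently large polynomial in $\lambda$. Then the worst-case CV stability is at most $n^{-1+a}$, and Theorem 2(a) gives a training set with risk at most $\delta$.

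Finally, $\mathbb A'$ agrees with $\mathbb A$ wherever $\mathbb A$ outputs $\pm1$. Step 4 of Lemma 3 uses the true outputs only on such examples. So Lemma 3 holds for $\mathbb A'$, and both reductions apply unchanged. □
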